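\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathcal E}

\begin{document}
\title{Perron Clusters, Singular Values and Almost Invariant Sets:\\ A Cube Root Law for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a stochastic matrix with a positive stationary vector $\pi$ and with $k$ eigenvalues within $\epsilon$ of $1$. We prove that, in the inner product weighted by $\pi$, the Laplacian $I-T$ has $k$ singular values no larger than $Ck^{1/3}\epsilon$. We also prove that the chain has $k$ disjoint sets of states that are almost invariant at every lag up to order $1/(k^{1/3}\epsilon)$. The constants do not depend on the number of states, and neither reversibility nor a spectral gap is assumed. The exponent $1/3$ is best possible in both statements, even for doubly stochastic matrices with real spectrum.
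\end{abstract}

\noindent\textbf{AMS classification numbers}: 15A18, 15A42, 15B51, 60J10.

\tableofcontents

\section{Introduction and preliminaries}

There are two standard spectral ways to look for clusters in a Markov chain with transition matrix $T$. The older one counts the eigenvalues of $T$ near $1$, known as the \emph{Perron cluster}, and expects one almost invariant set for each of them \cite{DHFS,DW}. The newer one uses singular values, either of $T$ \cite{FMSV} or, as Cole and Kirkland \cite{CK} propose, of the Laplacian $I-T$. Write $|\lambda_1|\le|\lambda_2|\le\cdots$ for the moduli of the eigenvalues of $I-T$, and $\sigma_1\le\sigma_2\le\cdots$ for its singular values in the stationary inner product. For a reversible chain the two lists coincide.

Without reversibility, singular values can reveal clusters that eigenvalues miss. Mehta and Schulman \cite{MS} give doubly stochastic matrices of order $n$ with $|\lambda_2|=1$ and edge expansion below $n^{-1/2}$, and these have $\sigma_2=O(n^{-1/2})$ by Chatterjee's Cheeger inequality \cite{Cha}. This paper concerns the opposite direction, on which both methods depend. Given a Perron cluster of $k$ eigenvalues, we ask:
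\begin{enumerate}[a)]
\item Must the Laplacian have $k$ small singular values?
\item Must the chain have $k$ clusters, and how long do they persist?
\end{enumerate}
We show that the answer to both questions is yes, at the cost of a factor $k^{1/3}$, and that no smaller power of $k$ suffices. In particular,
\[
\sigma_k\le Ck^{1/3}|\lambda_k|
\]
with an absolute constant $C$, for every chain with a positive stationary vector.

Hartfiel and Meyer \cite{HM} showed that, for fixed order, a subdominant eigenvalue near $1$ forces near uncoupling. For reversible chains, question b) is the subject of the higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan \cite{LOT}, recently sharpened by Li \cite{Li}. For nonreversible chains, the best general bound that we know of is the elementary one, $\sigma_k\le3k|\lambda_k|$. It follows by restricting $I-T$ to an invariant subspace, passing to Schur form, and using that the Hermitian part is positive semidefinite. That property alone can give no more: the triangular matrix of order $k$ with ones on the diagonal and twos above it has an all-ones Hermitian part, and so has norm at least $k$. When the Perron cluster is the whole spectrum, so that $k=n$, Drnov\v sek's bound on the spread \cite{Drn} gives a factor $n^{1/2}$.

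Some loss is to be expected, in view of the recent construction of an infinite-dimensional Markov operator, other than the identity, with spectrum $\{1\}$ \cite{HdP}. Our main contribution is the upper bound for $k<n$. There the restriction of $T$ to the Perron cluster has no evident sign pattern, and the other $n-k$ eigenvalues are unconstrained.

\subsection{Outline}

\begin{itemize}
\item Section~\ref{s:statements} states the results.
\item Section~\ref{s:trace} proves a trace inequality, which is the source of the exponent $1/3$. It requires a matrix with the sign pattern of a Laplacian.
\item Sections~\ref{s:resolvent} and~\ref{s:cells} provide resolvent estimates and a family of disjoint sets whose indicators nearly span the slow modes.
\item Section~\ref{s:singular} shows that, in the basis given by those sets, the Perron cluster has the required sign pattern up to errors that are summable over all time scales. This answers question a).
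\item Section~\ref{s:clustering} answers question b), and Section~\ref{s:open} lists open problems.
\item Appendix~\ref{s:example} constructs the extremal examples.
\end{itemize}

\subsection{Notation and definitions}

\begin{itemize}
\item $C$ and $c$ are positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. $\1_B$ is the indicator of a set $B$, and $J$ is an all-ones matrix.
\item $\pi$ is a positive probability vector, and $\mathbb C^n$ carries the inner product $\langle f,g\rangle=\sum_x\pi_xf_x\overline{g_x}$. Norms, adjoints and singular values refer to it. For a doubly stochastic matrix and uniform $\pi$, these singular values are the Euclidean ones used in \cite{CK}.
\item $\re X=(X+X^*)/2$, and $X$ is \emph{accretive} if $\re X\succeq0$.
\item The singular values $\sigma_i$ of the Laplacian are listed in increasing order, with $\sigma_{n+1}=\infty$. Those of an auxiliary operator are listed in decreasing order, $s_1(X)\ge s_2(X)\ge\cdots$.
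\item $\|X\|$ is the operator norm, $\|X\|_p$ is the Schatten norm, and $[X]=\max_j j\,s_j(X)^3$.
\end{itemize}
At most $[X]s^{-3}$ singular values of $X$ are at least $s$. Hence $[X+Y]\le C([X]+[Y])$, and
\begin{equation}\label{weak}
\|X\|_p^p\le\frac p{p-3}[X]\qquad\text{if $\|X\|\le1$ and $p>3$.}
\end{equation}

\begin{defn}[Balanced Laplacian]
A real matrix $L$ is a \emph{balanced Laplacian} if its off-diagonal entries are nonpositive, $L\1=0$ and $\pi^\top L=0$.
\end{defn}

For such a matrix, $\E(f)=\re\langle Lf,f\rangle$ equals $\sum_{\{x,y\}}w_{xy}|f_x-f_y|^2$, where $w_{xy}=-(\pi_xL_{xy}+\pi_yL_{yx})/2\ge0$ for $x\ne y$. Thus $L$ is accretive, and
\begin{equation}\label{disjoint}
\E\Big(\sum_if_i\Big)\le2\sum_i\E(f_i)\qquad\text{if the $f_i$ have disjoint supports.}
\end{equation}
For $u>0$, a Neumann series shows that $u(uI+L)^{-1}$ is stochastic with stationary vector $\pi$. So $L(uI+L)^{-1}$ is again a balanced Laplacian.

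We measure clustering by the diagonal entries of the coupling matrix with respect to $\pi$, as in \cite{DHFS}.

\begin{defn}[Self-coupling]
For a stochastic matrix $P$ and a nonempty set $S$, put
$\omega_\pi(P;S)=\pi(S)^{-1}\sum_{x,y\in S}\pi_xP_{xy}$.
\end{defn}

\section{Main results}

\subsection{The cube root law}\label{s:statements}

In the next two theorems, $T$ is a stochastic matrix of order $n$ with a positive stationary vector $\pi$. The eigenvalues $\lambda_i$ of $L=I-T$ are listed with algebraic multiplicity, in order of increasing modulus.

\begin{theorem}\label{t:singular}
For all $1\le j\le k\le n$,
\[
\sigma_{k+1-j}^3\le\frac Cj\sum_{i=1}^k|\lambda_i|^3 .
\]
In particular, $\sigma_k\le Ck^{1/3}|\lambda_k|$.
\end{theorem}

Thus all but at most $Ck(\epsilon/t)^3$ members of a Perron cluster of size $k$ and radius $\epsilon$ are matched by singular values below $t$.

\begin{theorem}\label{t:clusters}
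For each $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property. If $1\le k\le n$ and $\ell$ is a positive integer with $\ell^3\sum_{i\le k}|\lambda_i|^3\le c_\kappa$, then there are disjoint nonempty sets $S_1,\dots,S_k$ such that
\[
\omega_\pi(T^a;S_i)\ge1-\kappa\qquad(1\le i\le k,\ \ 0\le a\le\ell).
\]
\end{theorem}

As in the algorithm of \cite{CK}, some states may belong to none of the sets. For Euclidean singular values we obtain a bound with the factor $\sqrt n$ that also appears in the estimates of \cite{CK}.

\begin{corollary}\label{c:euclid}
For every stochastic matrix $T$ of order $n$ and every $k\le n$, the $k$th smallest Euclidean singular value of $I-T$ is at most $C\sqrt n\,k^{1/3}|\lambda_k|$.
\end{corollary}

\begin{theorem}\label{t:sharp}
Whenever $1\le j\le ck$, there is a positive doubly stochastic matrix $T$ of order $k$, with real eigenvalues and a diagonal entry at most $5/6$, for which
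\[
|\lambda_k|\le C\Big(\frac{j+\log k}k\Big)^{1/3}\qquad\text{and}\qquad\sigma_{k+1-j}\ge\frac1{12}.
\]
\end{theorem}

\begin{remark}{\rm
So Theorem~\ref{t:singular} is sharp up to a constant for $\log k\le j\le ck$, and the bound on $\sigma_k$ is sharp up to a factor $(\log k)^{1/3}$. In these examples, $k$ disjoint nonempty sets must be singletons. The conclusion of Theorem~\ref{t:clusters} therefore fails at lag $1$ when $\kappa<1/6$, so the lag $c_\kappa/(k^{1/3}|\lambda_k|)$ cannot be improved by any power of $k$.}
\end{remark}

\subsection{A cubic trace inequality}\label{s:trace}

Throughout, let $\psi(z)=z^3+8(z-z^2/4)^3$. Every monomial of $\psi$ has degree at least $3$. Telescoping and H\"older's inequality therefore give
\begin{equation}\label{holder}
|\tr\psi(X)-\tr\psi(X')|\le C\|X-X'\|_p\,(\|X\|_q+\|X'\|_q)^2
\end{equation}
whenever $\|X\|,\|X'\|\le C$ and $1/p+2/q=1$.

\begin{lemma}\label{l:trace}
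Let $N$ be a real square matrix with nonpositive off-diagonal entries, nonnegative row sums and diagonal entries $d_i\le1$. Then $\sum_id_i^4\le\tr\psi(N)$.
\end{lemma}

\begin{proof}
Write $N=D-Q$, where $D=\diag(d_i)$ and $Q=DP$ with $P$ sub-stochastic. Since $Q$ has zero diagonal,
\[
\tr N^3=\sum_id_i^3+3\sum_id_i(Q^2)_{ii}-\tr Q^3 .
\]
The inequality $3d_id_jd_l\le d_i^3+d_j^3+d_l^3$ shows that every principal submatrix satisfies $\tr Q[R]^3\le\sum_{i\in R}d_i^3(P[R]^3)_{ii}\le\sum_{i\in R}d_i^3$. In particular,
\begin{equation}\label{twocycles}
\tr N^3\ge3\sum_id_i(Q^2)_{ii}.
\end{equation}
Also $\tr Q^3\le\tr Q[R^c]^3+3\sum_{i\in R}(Q^3)_{ii}$, so $\tr N^3\ge\sum_{i\in R}(d_i^3-3(Q^3)_{ii})$. Take $R=\{i:d_i>x\}$ and integrate over $0<x<1$ to get
\begin{equation}\label{threecycles}
\tr N^3\ge\sum_id_i^4-3\sum_id_i(Q^3)_{ii}.
\end{equation}

The matrix $N'=N-N^2/4=I-(I-N/2)^2$ also satisfies the hypotheses. It has $d_i'\ge d_i/2$ and $Q'_{ij}\ge Q_{ij}/2+(Q^2)_{ij}/4$ for $i\ne j$, whence $(Q'^2)_{ii}\ge(Q^3)_{ii}/4$. Applying \eqref{twocycles} to $N'$ gives $8\tr N'^3\ge3\sum_id_i(Q^3)_{ii}$. Now add \eqref{threecycles}.
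\end{proof}

\subsection{Resolvents of accretive matrices}\label{s:resolvent}

In this subsection $K$ is any accretive operator on a finite-dimensional inner product space, and $M_u=K(uI+K)^{-1}$ for $u>0$.

\begin{lemma}\label{l:basic}
\begin{enumerate}[a)]
\item Both $M_u^*M_u$ and $M_uM_u^*$ are $\preceq\re M_u$. Also $\|M_u\|\le1$ and $\|(uI+K)^{-1}\|\le1/u$.
\item $\frac12\min\{1,s_j(K)/u\}\le s_j(M_u)\le\min\{1,s_j(K)/u\}$.
\item $\re M_u\succeq\re M_1$ if $u\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f=(uI+K)g$, then $M_uf=Kg$ and $\re\langle M_uf,f\rangle\ge\|Kg\|^2$. Moreover $\|f\|$ lies between $\max\{u\|g\|,\|Kg\|\}$ and twice that number. These facts, applied to $K$ and $K^*$, give a). With the Courant--Fischer theorem they give b). For c), write $f=(uI+K)(I+K)g$. Then
\[
\re\langle(M_u-M_1)f,f\rangle=(1-u)\re\langle Kg,\,ug+(1+u)Kg+K^2g\rangle\ge0.\qedhere
\]
\end{proof}

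The next lemma says that if the eigenvalues are small, then large singular values are greatly outnumbered by smaller ones. It is in the spirit of the theory of dissipative Volterra operators \cite{GK}.

\begin{lemma}\label{l:accretive}
Let $\Sigma$ be the sum of the cubed moduli of the eigenvalues of $K$. For $0<v\le1$,
\[
[M_1]\le C\big(v^{-3}\Sigma+\sqrt v\,[M_v]\big).
\]
\end{lemma}

\begin{proof}
Put $N=M_v^2$. Since $M_1(I-N)=v(I+M_v)(I+K)^{-1}M_v$, we have
\[
\|M_1(I-N)\|\le2v,\qquad[M_1(I-N)]\le8v^3[M_v].
\]
Lemma~\ref{l:basic}a) gives $\|M_1f\|^2\le\|M_1^*f\|\,\|f\|$, and so $\|M_1(I-N^*)\|\le2\sqrt v$. Now use $N^*=N-(I-N^*)N+N^*(I-N)$ and the fact that $M_1$ commutes with $N$:
\[
\|M_1N\|_2^2\le\re\tr(N^*M_1N)\le|\tr(M_1N^2)|+(2\sqrt v+2v)\|N\|_2^2 .
\]
Each eigenvalue $\lambda$ of $K$ satisfies $|\lambda/(v+\lambda)|\le\min\{1,|\lambda|/v\}$, so $|\tr(M_1N^2)|\le v^{-3}\Sigma$. By \eqref{weak}, $\|N\|_2^2\le\|M_v\|_4^4\le4[M_v]$. Finally $[M_1N]\le\|M_1N\|_2^2$, because $M_1N$ is a contraction. The lemma follows from $M_1=M_1N+M_1(I-N)$.
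\end{proof}

\subsection{Finding sets at every time scale}\label{s:cells}

In this subsection $H$ is a self-adjoint balanced Laplacian with $H\preceq I$, with form $\E$, weights $w_{xy}$ and eigenvalues $h_1\le h_2\le\cdots$. Let $h_j(S)$ be the $j$th smallest eigenvalue of the compression of $H$ to vectors supported on $S$. Eigenvalues whose index exceeds the dimension are $\infty$. The \emph{conductance} of a nonempty set $B$ is $\phi(B)=\E(\1_B)/\pi(B)\le1$.

\begin{defn}[Cell]
Fix $0<\gamma\le1/32$. A nonempty set $B$ is a \emph{$\gamma$-cell} if $h_2(B)\ge\gamma$, $\phi(B)\le\gamma/4$, and no nonempty subset of $B$ has smaller conductance.
\end{defn}

The condition $h_2\ge\gamma$ passes to subsets. So if $h_2(S)\ge\gamma$, a subset of $S$ of least conductance is a cell as soon as that conductance is at most $\gamma/4$.

Part a) of the next lemma uses the step function argument of \cite{KLLOT}. Part b) rests on a known boundary inequality for sets of least conductance; compare \cite{OT,Li}.

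\begin{lemma}\label{l:cells}
\begin{enumerate}[a)]
\item A nonempty set $S$ with $h_2(S)\ge\gamma$ has a subset of conductance at most $C_\gamma h_1(S)$.
\item Let $B_1,\dots,B_m$ be disjoint $\gamma$-cells, and let $Z$ be the complement of their union. If $f\perp\1_{B_i}$ for all $i$, then
\[
\|f\1_{Z^c}\|^2+\E(f\1_Z)\le C_\gamma\E(f).
\]
Consequently $h_q(Z)\le C_\gamma h_{m+q}$ whenever $h_{m+q}\le c_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) We may assume that $h=h_1(S)\le\gamma/16$. Take a unit vector $g\ge0$ supported on $S$ with $\E(g)=h$. For $a\ge0$, put $g^+=\max\{g-a,0\}$ and $g^-=\max\{\min\{g,a-g\},0\}$. These vectors have disjoint supports in $S$, and $\E(g^\pm)\le h$. By continuity, some $a>0$ makes their norms equal. Then \eqref{disjoint} and $h_2(S)\ge\gamma$ give $\|g^\pm\|^2\le2h/\gamma$. For $B=\{g>a/2\}$ it follows that $\|g-a\1_B\|^2\le4h/\gamma\le1/4$. Thus $\|a\1_B\|\ge1/2$ and $\E(a\1_B)\le2h+8h/\gamma$.

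b) Let $B$ be a cell and let $R\subseteq B$. The inequality $\E(\1_{B\setminus R})\ge\phi(B)\pi(B\setminus R)$ rearranges to
\[
w(R,B^c)\le w(R,B\setminus R)+\phi(B)\pi(R),
\]
where $w(\cdot,\cdot)$ is the total weight between two sets. Suppose that $f\1_B\ne0$, and define $\rho$ by $\sum_{\{x,y\}\subseteq B}w_{xy}|f_x-f_y|^2=\rho\|f\1_B\|^2$. Integrate the displayed inequality over the sets $R=\{x\in B:|f_x|^2>\theta\}$ and apply Cauchy--Schwarz. This gives
\[
\E(f\1_B)\le\big(\rho+\sqrt{2\rho}+\phi(B)\big)\|f\1_B\|^2 .
\]
Since $f\1_B\perp\1_B$, the sum of the Rayleigh quotients of these two vectors is at least $h_2(B)$. Hence $\rho+\sqrt{2\rho}\ge\gamma/2$, so $\rho\ge c_\gamma$. Summing over the cells bounds $\|f\1_{Z^c}\|^2$, and then $\E(f\1_Z)\le2\E(f)+2\|f\1_{Z^c}\|^2$.

For the last assertion, apply this to a $q$-dimensional subspace of the span of the first $m+q$ eigenvectors that is orthogonal to every $\1_{B_i}$.
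\end{proof}

Next we localise a spectral embedding, as in \cite{LOT}. The near equality of the two counts $q$ and $r$ below is what removes the usual logarithmic loss.

\begin{lemma}\label{l:oneset}
There are absolute constants $c_0,C>0$ such that the following holds. Suppose that $h_q(Z)\le s\le c_0$, and that at most $r\le(1+c_0)q$ of the numbers $h_j(Z)$ are below $1/8$. Then some $S\subseteq Z$ has $h_1(S)\le Cs$ and $h_2(S)\ge1/32$.
\end{lemma}

\begin{proof}
Take real orthonormal eigenvectors of the compression to $Z$, and let $\Pi$ project onto those with eigenvalue below $1/8$. Every $f$ supported on $Z$ satisfies
\begin{equation}\label{near}
\|f-\Pi f\|^2\le8\E(f).
\end{equation}
Let $F_x\in\mathbb R^q$ list the values at $x$ of the first $q$ eigenvectors, and put $\tau_x=\pi_x|F_x|^2$. Define $\tau'_x$ in the same way from the other eigenvectors in the range of $\Pi$. The total masses of $\tau$ and $\tau'$ are $q$ and at most $r-q$. Let $c_{xy}$ be the squared cosine of the angle between $F_x$ and $F_y$, taken to be $0$ if either vanishes. Orthonormality gives $\sum_y\tau_yc_{xy}=1$ whenever $F_x\ne0$.

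The map $v\mapsto v\otimes v/|v|$, extended by $0$ at $0$, is $\sqrt2$-Lipschitz. So the coordinates $g_{ab}$ of $F\otimes F/|F|$ satisfy $\sum\|g_{ab}\|^2=q$ and $\sum\E(g_{ab})\le2sq$. Put $\Gamma=\sum\langle\cdot,g_{ab}\rangle g_{ab}$. By \eqref{near}, $\tr(\Pi\Gamma)\ge(1-16s)q$. For small $c_0$, Cauchy--Schwarz yields
\[
\sum_{x,y}\tau_x\tau_yc_{xy}^2=\tr\Gamma^2\ge(1-16s)^2q^2/r\ge0.95q .
\]
As $\sum\tau_x\tau_yc_{xy}=q$, the pairs with $c_{xy}\ge0.9$ have total weight $\sum\tau_x\tau_y\ge q/20$.

Let $S_x=\{y:c_{xy}>0.8\}$, so that $\tau(S_x)\le5/4$. For $F_x\ne0$, let $g_x(y)$ be the distance from $F_y$ to the cone $\{v:(v\cdot F_x)^2\le0.8|v|^2|F_x|^2\}$. Then $g_x$ is supported on $S_x$ and $\|g_x\|^2\le5/4$. Also $g_x(y)\ge|F_y|/8$ if $c_{xy}\ge0.9$. A pair $\{y,y'\}$ contributes to $\E(g_x)$ only if $x\in S_y\cup S_{y'}$. Therefore
\[
\sum_x\tau_x\|g_x\|^2\ge\frac q{1280},\qquad
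\sum_x\tau_x\E(g_x)\le\frac52sq,\qquad
\sum_x\tau_x\tau'(S_x)\le\frac54c_0q .
\]
The states with $\tau'(S_x)>1/4$ contribute at most $7c_0q$ to the first sum. Hence, for small $c_0$, some $x$ has $g_x\ne0$, $\E(g_x)\le Cs\|g_x\|^2$ and $\tau(S_x)+\tau'(S_x)\le3/2$.

Take $S=S_x$. Any orthonormal $f,f'$ supported on $S$ have $\|\Pi f\|^2+\|\Pi f'\|^2\le3/2$. By \eqref{near}, one of them has $\E\ge1/32$. Thus $h_2(S)\ge1/32$.
\end{proof}

\begin{proposition}\label{p:sets}
Suppose that $h_{k+1}\ge1/4$, and put $d(s)=\#\{j\le k:h_j>s\}$. There are disjoint nonempty sets $B_1,\dots,B_m$, with $0\le m\le k$, and a $k$-dimensional space $V$ that has a real basis and contains every $\1_{B_i}$, such that:
\begin{enumerate}[a)]
\item $\E(f)\ge c\|f\|^2$ for all $f\perp V$;
\item if $\phi_i=\phi(B_i)$ for $i\le m$ and $\phi_i=1$ for $m<i\le k$, then $\#\{i:\phi_i>Cs\}\le Cd(s)$ for every $s>0$.
\end{enumerate}
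\end{proposition}

\begin{proof}
Let $\gamma=1/32$. Choose $B_1,B_2,\dots,B_m$ in turn, each of least conductance among the cells disjoint from its predecessors, until none remains. The conductances are nondecreasing. Let $Z_p$ be the complement of $B_1\cup\dots\cup B_p$. By \eqref{disjoint} and $h_{k+1}\ge1/4$,
\begin{equation}\label{count}
p+\#\{j:h_j(Z_p)<1/8\}\le k\qquad(0\le p\le m).
\end{equation}
So we can choose $V$ to contain the $\1_{B_i}$ and the eigenvectors for $Z_m$ with eigenvalue below $1/8$. If $f\perp V$, then $\|f\1_{Z_m}\|^2\le8\E(f\1_{Z_m})$, and a) follows from Lemma~\ref{l:cells}b).

For b), we may assume that $s$ is below a small absolute constant, since $\phi_i\le1$. Let $C_1$ be a large absolute constant, and let $p$ be the number of $i\le m$ with $\phi_i\le C_1s$. Put $r=k-p$ and $q=r-d(s)$. We claim that $r\le(1+1/c_0)d(s)$, which proves b).

If not, then $q\ge1$, $r\le(1+c_0)q$ and $h_{p+q}\le s$. Lemma~\ref{l:cells}b) gives $h_q(Z_p)\le Cs$. By \eqref{count}, Lemma~\ref{l:oneset} applies to $Z_p$. Together with Lemma~\ref{l:cells}a), it produces a cell in $Z_p$ of conductance at most $C's$, where $C'$ does not depend on $C_1$. For $C_1\ge C'$ this contradicts the definition of $p$.
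\end{proof}

\subsection{Perron cluster implies small singular values}\label{s:singular}

The following proposition transfers Lemma~\ref{l:trace} to an invariant subspace. It is the main step of the paper.

\begin{proposition}\label{p:main}
Let $L$ be a balanced Laplacian with $\sigma_{k+1}\ge1$, and let $W\subseteq\mathbb C^n$ be an invariant subspace of dimension $k$. Put $M_u=L(uI+L)^{-1}$ and $A_u=M_u|_W$. Fix $u\in(0,1]$, and set $\beta=[A_1]$ and $\Lambda=[A_u]+\beta$. Then
\[
\|A_u\|_4^4\le C|\tr\psi(A_u)|+C\beta^{1/24}\Lambda^{23/24}.
\]
\end{proposition}

\begin{proof}
Write $M=M_u$ and $A=A_u$. If $\beta=0$ then $A=0$, so assume that $\eta=\beta/\Lambda\in(0,1]$.

\medskip\noindent\emph{Step 1: $W$ is nearly spanned by indicators.}
Let $H=\re M_1$. Lemma~\ref{l:basic} gives $h_{k+1}\ge1/4$, so Proposition~\ref{p:sets} applies. By Courant--Fischer, $h_{k+1-j}\le s_j(A_1)$, and so $d(s)\le\beta s^{-3}$. Thus $\Phi=\diag(\phi_i)$ satisfies
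\[
[\Phi]\le C\beta,\qquad\text{and in particular}\qquad k-m\le C\beta .
\]
Give $V$ a real orthonormal basis beginning with the vectors $\1_{B_i}/\sqrt{\pi(B_i)}$. By \eqref{disjoint} and $H\preceq I$, the compression of $H$ to $V$ is $\preceq4\Phi$. Its compression to $W$ is $\re A_1$.

Let $\Pi_V$ and $\Pi_W$ be the orthogonal projections onto $V$ and $W$, and let $\Pi_0$ project onto the first $k$ eigenvectors of $H$. Since $I-\Pi_0\preceq4H$, the $j$th singular values of $(I-\Pi_0)\Pi_V$ and $(I-\Pi_0)\Pi_W$ are at most $C(\beta/j)^{1/6}$. The same holds for $(I-\Pi_V)\Pi_0$, because $\Pi_V$ and $\Pi_0$ have equal rank.

Define $X:W\to V$ and $Y:W\to V^\perp$ by $f=Xf+Yf$. Inserting $\Pi_0+(I-\Pi_0)$ between the factors of $(I-\Pi_V)\Pi_W$ gives $[Y^*Y]\le C\beta$. Write $X=U(I-Y^*Y)^{1/2}$ with $U:W\to V$ unitary. Then $s_j(U-X)\le s_j(Y)^2$, and by \eqref{weak},
\begin{equation}\label{angles}
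[I-XX^*]\le C\beta,\qquad\|U-X\|_4^4\le\|Y\|_8^8\le C\beta .
\end{equation}

\medskip\noindent\emph{Step 2: block estimates.}
Partition $M=[M_{ab}]_{a,b=1}^2$ according to $V\oplus V^\perp$. Let $D=\diag(d_i)$, where $d_i=(M_{11})_{ii}$ for $i\le m$ and $d_i=1$ for $i>m$. Splitting a vector of $V$ along $W$ and $W^\perp$ gives
\[
\re M_{11}\preceq2X(\re A)X^*+2(I-XX^*),
\]
so $[\re M_{11}]\le C\Lambda$. The diagonal of a Hermitian matrix is majorized by its eigenvalues, and $k-m\le C\beta$. Hence
\begin{equation}\label{Dweak}
[D]\le C\Lambda,\qquad\|D\|\le1 .
\end{equation}

As in Step 1, $\re M_{11}\preceq4D$. By Lemma~\ref{l:basic}a), the operators $M_{a1}D^{-1/2}$ and $D^{-1/2}M_{1a}$ have norm at most $2$ for $a=1,2$. (If $d_i=0$, the corresponding row and column of $M$ vanish, and we read $d_i^{-1/2}$ as $0$.)

We claim that $K_\infty=D^{-1/2}M_{11}D^{-1/2}$ has bounded norm. Its last $k-m$ rows and columns are covered by the previous paragraph. For distinct $i,j\le m$, the numbers $-\langle M\1_{B_j},\1_{B_i}\rangle$ are nonnegative. Their $i$th row sum and $i$th column sum are at most $d_i\pi(B_i)$, because $M$ is a balanced Laplacian. Cauchy--Schwarz then bounds the norm of the leading $m\times m$ block of $K_\infty$ by $2$, which proves the claim.

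By Proposition~\ref{p:sets}a) and Lemma~\ref{l:basic}c), $\re M_{22}\succeq cI$. So $\|(vI+M_{22})^{-1}\|\le C$ for $v\ge0$, and the Schur complements
\[
S_v=M_{11}-M_{12}(vI+M_{22})^{-1}M_{21}
\]
satisfy
\begin{equation}\label{Kv}
S_v=D^{1/2}K_vD^{1/2},\qquad\|K_v\|\le C,\qquad\|K_v-K_0\|\le Cv,
\end{equation}
where $K_v=D^{-1/2}S_vD^{-1/2}$.

\medskip\noindent\emph{Step 3: $A$ is close to $S_0$.}
The invariance of $W$ says that
\[
XA=M_{11}X+M_{12}Y,\qquad YA=M_{21}X+M_{22}Y .
\]
The second identity and \eqref{angles} give
\begin{equation}\label{M21}
\|M_{21}\|_8\le\|M_{21}X\|_8+\|U-X\|_8\le3\|Y\|_8\le C\beta^{1/8}.
\end{equation}
The two identities together give $S_0X=XA-M_{12}M_{22}^{-1}YA$, so
\[
S_0U-UA=S_0(U-X)-(U-X)A-M_{12}M_{22}^{-1}YA .
\]
By \eqref{weak} and Step 2, we have $\|A\|_4\le C\Lambda^{1/4}$, $\|S_0\|_4\le C\|D\|_4\le C\Lambda^{1/4}$ and $\|M_{12}\|_8\le C\Lambda^{1/8}$. H\"older's inequality yields $\|U^*S_0U-A\|_2\le C\eta^{1/8}\Lambda^{1/2}$. This difference also has bounded operator norm, so the fourth power of its $4$-norm is at most $C\eta^{1/4}\Lambda$. Using \eqref{holder} with $p=2$ and $q=4$, we conclude that
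\begin{equation}\label{AS}
|\tr\psi(S_0)-\tr\psi(A)|\le C\eta^{1/8}\Lambda,\qquad
\|A\|_4^4\le C\sum_id_i^4+C\eta^{1/4}\Lambda .
\end{equation}

\medskip\noindent\emph{Step 4: restoring the sign pattern.}
The matrix $S_0$ may have positive off-diagonal entries. We replace each of its columns by a column with the correct signs, computed at a time scale suited to that column.

For $v>0$, let $N_v$ be the compression to $V$ of the balanced Laplacian $vM(vI+M)^{-1}$, so that $\|N_v\|\le v$. The compression of $(vI+M)^{-1}$ is $(vI+S_v)^{-1}$, which therefore has norm at most $1/v$. It follows that
\[
N_v=S_v-S_v(vI+S_v)^{-1}S_v=D^{1/2}(K_v-Z_v)D^{1/2},
\]
where $Z_v=K_vD^{1/2}(vI+S_v)^{-1}D^{1/2}K_v$ satisfies $\|Z_v\|\le C/v$ and $\|Z_v\|_4\le C\Lambda^{1/4}/v$.

Put $\delta=\eta^{1/3}/2$, and let $Q$ be the coordinate projection onto $\{i:d_i>\delta\}$. For $s=\delta,\delta/2,\delta/4,\dots$, let $Q_s$ project onto $\{i:s/2<d_i\le s\}$. Define
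\[
N=M_{11}Q+\sum_sN_{\sqrt s}\,Q_s=D^{1/2}\widetilde KD^{1/2},\qquad
\widetilde K=K_\infty Q+\sum_s(K_{\sqrt s}-Z_{\sqrt s})Q_s .
\]
We estimate $\Delta=\widetilde KD-K_0D$. By \eqref{Dweak}, $Q_s$ has rank at most $C\Lambda s^{-3}$. Hence \eqref{Kv} gives $\|\Delta Q_s\|\le C\sqrt s$ and
\[
\|\Delta Q_s\|_{8/3}\le C\sqrt s\,\|DQ_s\|_{8/3}+\|Z_{\sqrt s}\|_4\|DQ_s\|_8\le C\Lambda^{3/8}(s^{3/8}+s^{1/8}).
\]
Next, $\Delta Q=(D^{-1/2}M_{12})M_{22}^{-1}M_{21}D^{1/2}Q$, and $\|D^{1/2}Q\|_4^4=\sum_{d_i>\delta}d_i^2\le C\Lambda/\delta$. So \eqref{M21} gives $\|\Delta Q\|_{8/3}\le C\eta^{1/8}\delta^{-1/4}\Lambda^{3/8}$. Adding these bounds, we obtain
\[
\|\Delta\|\le C,\qquad\|\Delta\|_{8/3}\le C\eta^{1/24}\Lambda^{3/8}.
\]
These imply $\|\Delta\|_{16/5}\le C\Lambda^{5/16}$, and the same bound holds for $K_0D$ by \eqref{weak}. Since $K_0D$ and $S_0$ have the same eigenvalues, \eqref{holder} with $p=8/3$ and $q=16/5$ yields
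\[
|\tr\psi(\widetilde KD)-\tr\psi(S_0)|\le C\eta^{1/24}\Lambda .
\]

Let $N^\circ$ be the leading $m\times m$ block of $N$. It has the same eigenvalues as the leading block of $\widetilde KD$. Setting the other entries of $\widetilde KD$ to zero is a change of bounded norm and of rank at most $2(k-m)\le C\beta$. By \eqref{holder} with $p=1$, this changes $\tr\psi$ by at most $C\beta$. Together with \eqref{AS}, we have
\begin{equation}\label{NA}
|\tr\psi(N^\circ)-\tr\psi(A)|\le C\eta^{1/24}\Lambda .
\end{equation}

Each nonzero column of $N^\circ$ comes from the compression of a balanced Laplacian of norm at most $1$ to the normalised indicators. So the off-diagonal entries of $N^\circ$ are nonpositive, its diagonal entries are at most $1$, and $\sum_i\sqrt{\pi(B_i)}\,N^\circ_{ij}\ge0$ for every $j$. Thus Lemma~\ref{l:trace} applies to a matrix diagonally similar to the transpose of $N^\circ$, and gives
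\[
\sum_{i\le m,\ d_i>\delta}d_i^4\le\tr\psi(N^\circ).
\]
By \eqref{Dweak}, the other indices contribute at most $C\delta\Lambda+C\beta$ to $\sum_id_i^4$. The proposition now follows from \eqref{AS} and \eqref{NA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:singular}]
The claim is trivial if $\sigma_{k+1-j}=0$. Otherwise rescale the balanced Laplacian $L$ so that $\sigma_{k+1-j}=1$. By Schur's theorem there is an invariant subspace $W$ on which the eigenvalues of $L$ are $\lambda_1,\dots,\lambda_k$. Put $\Sigma=\sum_{i\le k}|\lambda_i|^3$, and let $\nu(s)$ count the singular values of $L|_W$ that are at least $s$. Courant--Fischer gives $\nu(1)\ge j$, so it suffices to prove that $\nu(1)\le C\Sigma$.

Fix $v\in(0,1]$, and choose $u\in(0,v]$ to maximise $u^3\nu(u)$. Lemma~\ref{l:basic}b), applied to the accretive operator $L|_W$, gives
\[
[A_u]\le\nu(u),\qquad[A_v]\le\nu(u),\qquad\beta\le8[A_u],\qquad\|A_u\|_4^4\ge\nu(u)/16 .
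\]
The eigenvalues of $A_u$ are $\lambda_i/(u+\lambda_i)$, so $|\tr\psi(A_u)|\le Cu^{-3}\Sigma$. Proposition~\ref{p:main} thus gives $\nu(u)\le Cu^{-3}\Sigma+C\beta^{1/24}\nu(u)^{23/24}$. By Young's inequality and then Lemma~\ref{l:accretive},
\[
\nu(u)\le Cu^{-3}\Sigma+C\beta\le C'u^{-3}\Sigma+C'\sqrt v\,\nu(u),
\]
where $C'$ does not depend on $v$. Take $v$ to be an absolute constant with $C'\sqrt v\le1/2$. Then
$v^3\nu(1)\le v^3\nu(v)\le u^3\nu(u)\le2C'\Sigma$.
\end{proof}

\subsection{Perron cluster implies clustering}\label{s:clustering}

We use two known results about reversible chains, in the notation of Section~\ref{s:cells}. The Dirichlet form of Cheeger's inequality says that every nonempty set $S$ has a subset of conductance at most $\sqrt{2h_1(S)}$. The higher-order inequality \cite[Theorem 4.1]{LOT} says that, for $2\le p\le n$, there are at least $0.9p$ disjoint nonempty sets of conductance at most $C\sqrt{h_p\log p}$.

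\begin{proof}[Proof of Theorem~\ref{t:clusters}]
Put $t=1/\ell$, $H=\re\big(L(tI+L)^{-1}\big)$ and $\gamma=\kappa^2/64$. By Lemma~\ref{l:basic}b) and Theorem~\ref{t:singular},
\[
h_{k+1-j}\le\sigma_{k+1-j}/t\le\xi j^{-1/3}\qquad(1\le j\le k),
\]
where $\xi=Cc_\kappa^{1/3}$ can be made as small as we wish in terms of $\gamma$.

We first find $k$ disjoint sets of conductance at most $\kappa/4$. Take a maximal family of disjoint $\gamma$-cells, say $m$ of them, and let $Z$ be the complement of their union. We may assume that $r=k-m\ge1$. Put $q=\lceil3r/4\rceil$. Since $m+q=k+1-j$ with $j\ge r/4$, Lemma~\ref{l:cells}b) gives $h_q(Z)\le C_\gamma\xi r^{-1/3}$.

Replace $Z^c$ by a single vertex, keeping the weights of the edges that leave $Z$, and give that vertex a very heavy loop. By \eqref{disjoint}, the $(q+1)$st eigenvalue of the new chain is at most $2C_\gamma\xi r^{-1/3}$. Apply the higher-order inequality, and discard the set containing the new vertex if there is one. This leaves at least $0.9(q+1)-1\ge r/2$ disjoint subsets of $Z$. Because $r^{-1/3}\log(r+1)$ is bounded, each has conductance at most $\gamma/4$ when $\xi$ is small.

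By maximality of the family of cells, each such subset $S$ has $h_2(S)<\gamma$. In the real span of its first two eigenvectors, continuity provides $f\ne0$ whose positive and negative parts have equal norms. Both parts have Rayleigh quotient below $2\gamma$. By Cheeger's inequality, $S$ contains two disjoint sets of conductance at most $2\sqrt\gamma=\kappa/4$. Together with the cells, we now have at least $m+r=k$ such sets.

Let $S$ be any one of them, and put $e(a)=1-\omega_\pi(T^a;S)$. For the stationary chain $(X_a)$, this is the probability that $\1_S(X_0)\ne\1_S(X_a)$, divided by $2\pi(S)$. Hence $e(a)\le e(b)+e(a+b)$. The Neumann series of $t(tI+L)^{-1}$ gives $\phi(S)=\sum_{b\ge0}t(1+t)^{-b-1}e(b)$. Averaging over $b$ with these weights, we get
\[
e(a)\le\big(1+(1+t)^a\big)\phi(S)\le4\phi(S)\le\kappa\qquad(a\le\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:euclid}]
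By continuity we may assume that $T$ is positive. Suppose that $\ell$ satisfies the hypothesis of Theorem~\ref{t:clusters} with $\kappa=1/4$. Let $p_i$ be the row vector $\pi^\top$ conditioned on $S_i$, and put $\mu_i=\ell^{-1}\sum_{a=0}^{\ell-1}p_iT^a$. Write $|\cdot|_1$ and $|\cdot|_2$ for the unweighted vector norms. Then $|\mu_iL|_1\le2/\ell$ and $\mu_i(S_i)\ge3/4$. So every $\mu=\sum b_i\mu_i$ has $|\mu|_1\ge\frac12\sum|b_i|$, and on this $k$-dimensional space
\[
|\mu L|_2\le|\mu L|_1\le4|\mu|_1/\ell\le4\sqrt n\,|\mu|_2/\ell .
\]
Optimising over $\ell$ proves the claim. If no $\ell$ qualifies, then $k^{1/3}|\lambda_k|\ge c$, and the bound $1+\sqrt n$ on the Euclidean norm of $I-T$ suffices.
\end{proof}

\section{Open problems}\label{s:open}

\begin{itemize}
\item\textbf{The remaining logarithm.} The largest possible value of $\sigma_k/|\lambda_k|$ lies between $c(k/\log k)^{1/3}$ and $Ck^{1/3}$ for large $k$. We have not determined its exact order.
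\item\textbf{Unweighted singular values.} We do not know the optimal joint dependence on $n$ and $k$ in Corollary~\ref{c:euclid}.
\item\textbf{Computing the clusters.} Our proof selects sets of least conductance, so it gives no efficient algorithm. Can a recursive sign-splitting method like that of \cite{CK} attain the lag in Theorem~\ref{t:clusters}?
\end{itemize}

\appendix

\section{A Perron cluster with large singular values}\label{s:example}

Here we prove Theorem~\ref{t:sharp}, with notation independent of Section 2. The starting point is a direct sum of a directed path and many chains on two or three states. A tiny signed perturbation collapses its spectrum, and a variant of the dangling node fix then repairs the signs.

Let $g$ be a large integer and put $\epsilon=e^{-g}$. Let $\ell\ge C_0g$ be an integer, where $C_0$ is a large absolute constant, and let $N$ be the least even integer that is at least $20\ell\epsilon^{-3}$. We construct a doubly stochastic matrix of order at most $4N$, with spectrum in $[1-\epsilon,1]$ and with $\ell$ diagonal entries at most $5/6$.

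\medskip\noindent\emph{Step 1: a rational function with poles in a sector.}
The function $b(z)=(z^3-\epsilon^3)/(z^3+\epsilon^3)$ maps the interior of $\Theta=\{|\arg z|\le\pi/6\}$ conformally onto the unit disc. Put
\[
\Omega=\{z\in\Theta:|b(z)|\le b(1.1)\},\qquad
H(z)=4\Big(\frac{b(1)}{b(z)}\Big)^N\cos(\pi\ell\log z).
\]
Points of $\Omega$ satisfy $\epsilon^2/1.1\le|z|\le1.1$. We have $b(1)/b(1.1)\le e^{-0.4\epsilon^3}$, and the cosine is bounded by $e^{\pi^2\ell/6}$ on $\Theta$. So $|H|\le e^{-6\ell}$ on $\Theta$ outside the interior of $\Omega$.

Let $V$ be the principal part of $H$ at $\epsilon$, a real polynomial of degree $N$ in $1/(z-\epsilon)$. On the boundary of $\Theta\cap\{|z|\le2\}$ we have $|b|\ge b(2)$, and $|b'|\le6/\epsilon$ on $\Theta$. That boundary is therefore at distance at least $c\epsilon^4$ from $\Omega$. Cauchy's formula along it gives $|V-H|\le e^{-5\ell}$ on $\Omega$. By the maximum principle, $|V|\le2e^{-5\ell}$ outside $\Omega$.

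Thus, for $s\in[1,2]$, all $N$ zeros of $V+s$ lie in $\Omega$. The integral $\int_1^2\sum_{V(\lambda)=-s}|V'(\lambda)|^{-1}\,ds$ is the length of a bounded part of the algebraic curve $\operatorname{Im}V=0$, whose degree is at most $2N$. By Crofton's formula this length is at most $CN$. Fix $s$ for which the zeros $\lambda$ are simple and the integrand is at most $CN$. Then
\[
F(z):=\frac{V(z)}{V(z)+s}=1-\frac{(\epsilon-z)^N}{\prod_\lambda(\lambda-z)}=\sum_\lambda\frac{\rho_\lambda}{\lambda-z},\qquad\sum_\lambda|\rho_\lambda|\le CN,
\]
and $|F|\le e^{-4\ell}$ outside $\Omega$.

Put $x_i=e^{-i/\ell}$ and $m=2g\ell$. For $0\le i\le m$ we have $|b(x_i)|\le b(1)$, so $(-1)^iV(x_i)\ge3$. (At $x_i=\epsilon$ this holds as a limit, since $N$ is even.) Hence one of the zeros, say $a_i$, lies in $(x_i,x_{i-1})$ for each $1\le i\le m$.

\medskip\noindent\emph{Step 2: an expansion with small coefficients.}
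Let $A_i(z)=\prod_{h\le i}(1-z/a_h)$. If $w\in\Theta$ and $|w|\le3/2$, then $|1-w|^2\le1-|w|/5$. It follows that
\begin{equation}\label{amplify}
|A_i(z)|\le e^{-c\ell}\qquad\text{if }z\in\Theta,\quad x_i/2\le|z|\le3x_i/2,\quad i\ge\ell/4 .
\end{equation}
Indeed, every factor has modulus at most $1$, and the last $\lfloor\ell/4\rfloor$ factors have $|z/a_h|\ge1/3$.

For $1\le i\le m$, choose $r_i\in(3x_{i+1}/2,\,3x_i/2)$ at distance at least $N^{-2}$ from every $|\lambda|$. Let $i(\lambda)$ be the largest $i$ with $|\lambda|<r_i$. Apply the telescoping identity
\[
\frac1{\lambda-z}=\sum_{i\le i(\lambda)}\frac{A_{i-1}(\lambda)}{a_iA_i(z)}+\frac{A_{i(\lambda)}(\lambda)}{A_{i(\lambda)}(z)(\lambda-z)}
\]
to each term of $F$. Since $i(a_h)\ge h$, the last term vanishes when $\lambda=a_h$. We obtain
\begin{equation}\label{expansion}
F(z)=\sum_{i=1}^m\frac{c_i}{A_i(z)}+\sum_{\lambda\notin\{a_1,\dots,a_m\}}\frac{\alpha_\lambda}{A_{i(\lambda)}(z)(\lambda-z)},
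\end{equation}
where $\alpha_\lambda=\rho_\lambda A_{i(\lambda)}(\lambda)$ and $c_i=a_i^{-1}\sum_{|\lambda|<r_i}\rho_\lambda A_{i-1}(\lambda)$.

As $\lambda\in\Omega$, the pair $(\lambda,i(\lambda))$ meets the conditions of \eqref{amplify}, so $|\alpha_\lambda|\le CNe^{-c\ell}$. By the residue theorem, $|c_i|\le\frac32\max_{|z|=r_i}|F(z)A_{i-1}(z)|$. At points of this circle outside $\Omega$, we have $|F|\le e^{-4\ell}$ and $|A_{i-1}|\le e^{3\ell/2}$. At points in $\Omega$, we have $|F|\le CN^3$, and \eqref{amplify} applies to $A_{i-1}$ because $r_i\le1.1$ forces $i-1\ge\ell/4$. For large $C_0$, all $|c_i|$ and $|\alpha_\lambda|$ are therefore at most $N^{-10}$.

\medskip\noindent\emph{Step 3: collapsing the spectrum.}
Let $X$ be the lower bidiagonal matrix of order $m$ with $X_{ii}=a_i$ and $X_{i,i-1}=-a_i$. Its row and column sums are nonnegative, and its entries sum to $a_1<1$. Form $X\oplus\diag(\lambda)$, where $\lambda$ runs over the remaining zeros. Put $-N^{-5}$ in each position $(\lambda,i(\lambda))$ to get a triangular matrix $G_1$.

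The vector $(G_1-zI)^{-1}a_1e_1$ has entries $1/A_i(z)$ and $N^{-5}/(A_{i(\lambda)}(z)(\lambda-z))$. Let $y$ have the corresponding entries $c_i$ and $N^5\alpha_\lambda$, and put $G_2=G_1-a_1e_1y^\top$. By \eqref{expansion},
\[
\det(G_2-zI)=(1-F(z))\prod_\lambda(\lambda-z)=(\epsilon-z)^N .
\]
Also $G_2$ is within $CN^{-4}$ of $X\oplus\diag(\lambda)$ in the Euclidean operator norm.

Let $P$ be the cyclic permutation matrix of order $3$. For $p,q\ge0$, the Laplacian $p(I-P)+q(I-P^2)$ has the eigenvalues $0$, $\sqrt3(pe^{-\mathrm i\pi/6}+qe^{\mathrm i\pi/6})$ and its conjugate. Every conjugate pair in $\Theta$ arises in this way. A real $\lambda>0$ is the nonzero eigenvalue of the Laplacian $\lambda(I_2-J_2/2)$.

Let $G_0$ be the direct sum of $X$ and these blocks, one for each remaining real zero or conjugate pair. Its order $n_0$ lies in $[N,2N]$. Identify each $e_\lambda$ with a unit eigenvector of its block, taking conjugate vectors for conjugate zeros and real vectors for real zeros. Extend $G_2$ by zero on the constant vector of each new block. The resulting matrix $G$ is real, because \eqref{expansion} is symmetric under conjugation. Its spectrum lies in $\{0,\epsilon\}$, and $\|G-G_0\|\le CN^{-4}$.

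\medskip\noindent\emph{Step 4: repairing the signs.}
With $J$ of order $n_0$, define a matrix of order $2n_0$ by
\[
L'(G)=\begin{bmatrix}I\\-J/n_0\end{bmatrix}G\begin{bmatrix}I-J/(2n_0)&-J/(2n_0)\end{bmatrix}.
\]
It has zero row and column sums. The right factor is a left inverse of the left factor, so the spectrum of $L'(G)$ lies in $\{0,\epsilon\}$.

The upper half of $L'(G_0)$ is $[\,G_0\ \ 0\,]-G_0\1\1^\top/(2n_0)$. Each row of its lower half is $-[\,\1^\top G_0\ \ 0\,]/n_0+a_1\1^\top/(2n_0^2)$. So the off-diagonal entries of $L'(G_0)$ are at most $1/(2n_0^2)$, and those of $L'(G)$ are at most $1/n_0^2$. Consequently
\[
L''=L'(G)+\frac2{n_0}\Big(I_{2n_0}-\frac{J_{2n_0}}{2n_0}\Big)
\]
has nonpositive off-diagonal entries, zero row and column sums, and spectrum in $[0,2\epsilon]$. Its diagonal entries are at most $2$. The first $\ell$ of them are at least $1/3$, since $a_\ell>1/e$. Thus $T_0=I-L''/2$ is the promised matrix.

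\medskip
To finish, suppose that $1\le j\le ck$. Take $\ell=\lceil24j+C_0\log k\rceil$, and let $g$ be the largest integer with $90\ell e^{3g}\le k$. Then $\ell\ge C_0g$, and $g$ is large if $c$ is small. Pad $T_0$ with an identity block to order $k$, and set $T=(1-\epsilon)(T_0\oplus I)+\epsilon J_k/k$. This matrix is positive and doubly stochastic. Its spectrum lies in $[1-2\epsilon,1]$, where $\epsilon\le C((j+\log k)/k)^{1/3}$.

The matrix $I-T$ has $\ell$ diagonal entries that are at least $1/6$, so its $\ell$ largest singular values sum to at least $\ell/6$. Each is at most $2$. Hence at least $\ell/24\ge j$ of them are at least $1/12$, which proves Theorem~\ref{t:sharp}. \qed

\end{document}
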